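\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\la}{\leftarrow}
\newcommand{\snot}{\mathit{not}\;}
\newcommand{\head}{\mathit{head}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\E}{\mathcal E}
\newcommand{\ZZ}{\mathbb Z}

\title{Safe Blocking of Answer Sets by Precedents Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A semantics of logic programs with preferences on rules should discard answer
sets which lose a conflict. \v{S}efr\'anek and \v{S}imko require that it never
discards all of them. We prove lower bounds on recognizing which conflicts may
be decided under this requirement.

A precedent is a program in which one answer set is declared to beat another.
As in the first principle of Brewka and Eiter, the verdict applies wherever the
same exchange of generating rules occurs. A set of precedents is safe if its
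verdicts leave an answer set in every coherent program. We show that safety
does not depend on the default literals of the precedents, hence not on their
attacks.

Safety of a finite set is undecidable, even if every winner attacks its loser,
is not attacked by it, and replaces only three of its rules. If a verdict
applies only when all generating rules of both answer sets are matched, safety
is PSPACE-complete, and a smallest counterexample can have exponentially many
answer sets.
\end{abstract}

\section{Introduction}

Preferences on the rules of a logic program serve to choose among its answer
sets. Under the semantics of \cite{be,dst}, the choice may be empty although the
program has answer sets. {\em Principle III} of \cite{s08,ss} forbids this.

\v{S}efr\'anek and \v{S}imko \cite{ss} pursue that principle by turning
{\em attacks} of more preferred rules into {\em blocking} of answer sets. Not
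every attack can be used, since three answer sets may attack each other in a
circle. They therefore restrict the propagation of attacks by a side condition,
and observe that some unintuitive answer sets then survive. They raise the
question whether their rules for attacks are sufficient and necessary.

A natural way to improve such a semantics is to collect examples with an evident
winner, and to demand that all similar conflicts be decided in the same way. We
call such examples {\em precedents}. Principle I of \cite{be} is a demand of
this kind, for answer sets which differ in one generating rule. Our questions
are:
\begin{itemize}
\item what makes a set of precedents {\em safe}, i.e., compatible with
Principle III,
\item whether an effective condition can be both sufficient and necessary for
safety.
\end{itemize}

The closest earlier results concern particular demands. They are Proposition 6.1
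of \cite{be}, the circle of \cite{ss}, and the examples by which \v{S}imko
\cite{simko} argues against Principles II and III. We know of no earlier bound on
deciding compatibility with Principle III. An analogous problem, consistency of
CP-nets, is PSPACE-complete \cite{cp}. There the outcomes are fixed by the input,
while safety speaks about all programs.

Some of our ideas come from termination analysis. A precedent acts like a graph
rewriting rule, and termination of graph rewriting is undecidable \cite{plump}.
Here the rewriting has to take place among the answer sets of one finite
program, to follow attacks in one fixed order, and to stay acyclic when
arbitrary applications of Principle I are interleaved. Tracing chains of
inequalities through consecutive steps is the idea of size-change termination
\cite{sct}.

We obtain the following results. Safety does not depend on the default literals
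of the precedents (Theorem \ref{loops}). Suppose now that each winner attacks its
loser and not conversely. All such precedents are jointly safe if their rules
are totally ordered and the rules of the winner have their prerequisites in the
loser (Proposition \ref{positive}). If either condition is dropped, safety of
finite sets is undecidable, already for exchanges of three or four rules,
respectively (Theorem \ref{undec}). With three rules, no algorithm even separates
the unsafe sets from those compatible with all of Principles I--IV, read for the
sets of all generating rules. Finally, if a precedent applies only when it
covers all generating rules of both answer sets, safety is PSPACE-complete, and
the worst-case number of answer sets in a smallest counterexample is singly
exponential (Theorems \ref{narrowlow} and \ref{narrowup}).

\section{Preliminaries}

Programs are finite propositional extended logic programs. By a {\em literal} we
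mean an atom or a classically negated atom; $\snot x$ is a {\em default literal}.
The literals in the body of a rule $r$ are its {\em prerequisites}, $\pre(r)$. A
literal $x$ {\em defeats} $r$ iff $\snot x$ occurs in the body of $r$.

A set of rules is {\em grounded} iff it can be enumerated so that each
prerequisite of a rule is the head of an earlier rule. For a program $P$ and a
set of literals $A$, let $G(A)$ consist of the rules $r\in P$ such that
$\pre(r)\subseteq A$ and no member of $A$ defeats $r$. A consistent set $A$ is an
{\em answer set} iff $G(A)$ is grounded and $\head(G(A))=A$. The members of
$G(A)$ are its {\em generating rules}. Distinct answer sets are incomparable
under inclusion. A program with an answer set is {\em coherent}.

A {\em prioritized program} $(P,\prec)$ carries a strict partial order on its
rules; $r\prec r'$ means that $r'$ is more preferred. A {\em semantics} assigns to
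each prioritized program some of its answer sets, the {\em preferred} ones. It
need not be computable.

Following \cite{ss}, $G(B)$ {\em attacks} $G(A)$ iff there are $r\in G(A)$ and
$r'\in G(B)$ such that $r\prec r'$ and $\head(r')$ defeats $r$. The set $G(A)$ is
{\em warranted} iff it is attacked by $G(B)$ for no answer set $B$.

\section{Precedents}

\begin{definition}[Precedent]
A {\em precedent} $E$ is a prioritized program $(P_E,\prec_E)$ with two
distinguished answer sets $L\neq W$, the {\em loser} and the {\em winner}, such
that $P_E=G(L)\cup G(W)$. The rules of $G(L)\setminus G(W)$ {\em leave} and those
of $G(W)\setminus G(L)$ {\em enter}. The {\em width} of $E$ is the larger of the
cardinalities of these two sets. Its {\em size} is $\max(|G(L)|,|G(W)|)$. It is
\begin{itemize}
\item {\em one-sided} iff $G(W)$ attacks $G(L)$ and $G(L)$ does not attack $G(W)$,
\item {\em immediate} iff all prerequisites of entering rules belong to $L$,
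\item {\em total} iff $\prec_E$ is a total order. $\Box$
\end{itemize}
\end{definition}

\begin{example}[\cite{be,ss}]
Take the rules $r_1: b\la a,\snot\neg b$, \ $r_2: \neg b\la\snot b$ and
$r_3: a\la\snot\neg a$, with $r_2\prec r_1$. The choice $L=\{a,\neg b\}$,
$W=\{a,b\}$ gives a one-sided immediate precedent of width one. $\Box$
\end{example}

We now say when a precedent applies. Literals may be renamed, common generating
rules may be added, and default literals true in both answer sets are ignored.

\begin{definition}[Match]
Let $S,S'$ be subsets of a set of rules ordered by $\prec$. A {\em match} of $E$
with $(S,S')$ is an injective map $h$, which sends the members of $L\cup W$ to
literals and the members of $P_E$ to rules, such that
\begin{description}
\item[M1] $\head(h(r))=h(\head(r))$ and $\pre(h(r))=h(\pre(r))$,
\item[M2] $r\prec_E r'$ iff $h(r)\prec h(r')$,
\item[M3] $S=R\cup h(G(L))$ and $S'=R\cup h(G(W))$ for a set $R$ disjoint from
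$h(P_E)$,
\item[M4] if $x$ belongs to exactly one of $L,W$, then $h(x)\notin\head(R)$.
\end{description}
The match is {\em narrow} iff $R=\emptyset$. $\Box$
\end{definition}

By M3 and M4, $h(x)\in\head(S)$ iff $x\in L$, and $h(x)\in\head(S')$ iff
$x\in W$.

\begin{definition}[Blocking and safety]
Let $\E$ be a set of precedents and let $A,B$ be answer sets of a prioritized
program. $B$ {\em blocks} $A$ iff some $E\in\E$ has a match $h$ with
$(G(A),G(B))$ such that
\begin{description}
\item[M5] $x$ defeats $r$ iff $h(x)$ defeats $h(r)$, for all $x\in L\cup W$ and
$r\in P_E$.
\end{description}
A semantics {\em follows} $\E$ iff it never prefers a blocked answer set. A
{\em counterexample} to $\E$ is a coherent prioritized program all of whose
answer sets are blocked. $\E$ is {\em safe} iff it has no counterexample.

The {\em narrow} versions of these notions admit only narrow matches. $\Box$
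\end{definition}

Thus $\E$ is safe iff some semantics follows it and satisfies Principle III.

\section{Attacks}

One might hope to secure safety by attending to the pattern of attacks between
the winner and the loser. In this section we show that this pattern is
irrelevant.

\begin{definition}[Loop]
Let $X$ be a finite, strictly partially ordered set of named rules without
default literals; different names may carry the same rule. A {\em loop} of $\E$
of length $m$ consists of grounded sets $S_t\subseteq X$, precedents $E_t\in\E$
and matches $h_t$ of $E_t$ with $(S_t,S_{t+1})$, for $t\in\ZZ_m$. It is
{\em narrow} iff all $h_t$ are narrow. $\Box$
\end{definition}

Condition M5 is not required in a loop. We call rules and literals
{\em objects}. An object is {\em present} at time $t$ iff it belongs to
$S_t\cup\head(S_t)$.

\begin{theorem}\label{loops}
A counterexample to $\E$ with $m$ answer sets yields a loop of length at most
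$m$. A loop of length $m$ yields a counterexample with exactly $3m$ answer sets,
which can be totally ordered if $X$ is. The same holds for the narrow notions.

In particular, safety and narrow safety are preserved by any change of the
default literals of the precedents which leaves the same rules generating $L$ and
$W$.
\end{theorem}

\begin{proof}
In a counterexample, blocking has a cycle. Deleting the default literals from the
generating rules along that cycle gives a loop.

Conversely, run through a loop three times, so that time ranges over $\ZZ_{3m}$.
A {\em life} of an object is a maximal cyclic interval of times at which it is
present. By periodicity, a life is all of $\ZZ_{3m}$ or has at most $m-1$
elements. Two disjoint lives {\em touch at $t$} iff one contains $t$ and the other
$t+1$. They touch at most once, because together they have fewer than $3m$
elements. If they touch at $t$, each of the two objects is present at just one of
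the times $t,t+1$, so both lie in the image of $h_t$.

Introduce an atom $(x,J)$ for each literal $x$ and each life $J$ of $x$, and a
rule $(r,I)$ for each rule $r$ and each life $I$ of $r$. The head and the
prerequisites of $r$ are present throughout $I$. In $(r,I)$ each of them is
replaced by its copy whose life contains $I$. Put $\snot(x,J)$ into the body of
$(r,I)$ iff $I\cap J=\emptyset$ and
\begin{itemize}
\item $I$ and $J$ do not touch, or
\item they touch at $t$ and $h_t^{-1}(x)$ defeats $h_t^{-1}(r)$ in $E_t$.
\end{itemize}
To keep the rules distinct, give each a further default literal with a fresh atom
of its own. Let $(r,I)\prec(r',I')$ iff $r\prec r'$. If $X$ is totally ordered,
also order the copies of each rule linearly.

Let $A_t$ and $G_t$ be the sets of atoms and of rules whose lives contain $t$.
Forgetting lives maps $A_t\cup G_t\cup A_{t+1}\cup G_{t+1}$ bijectively onto the
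objects present at $t$ or $t+1$. This preserves heads, prerequisites, the order,
and presence at each of the two times. Hence $G_t$ is grounded,
$\head(G_t)=A_t$, and $h_t$ lifts to a match with $(G_t,G_{t+1})$, narrow if
$h_t$ is.

The lifted match satisfies M5. If $x\in L$ and $r\in G(L)$, or $x\in W$ and
$r\in G(W)$, then $x$ does not defeat $r$, and the lives of their images
intersect. Otherwise one life ends at $t$ and the other starts at $t+1$. They are
then disjoint and touch at $t$, so M5 holds by construction.

We claim that $G(A_t)=G_t$. The inclusion $G_t\subseteq G(A_t)$ is clear.
Consider $(r,I)$ with $t\notin I$. If $t-1\in I$, this rule is the image of a
leaving rule of $E_{t-1}$, which has a prerequisite outside the winner or is
defeated by a member of the winner. By M1 and M3--M5, $(r,I)\notin G(A_t)$. The
case $t+1\in I$ is symmetric.

Suppose that $I$ avoids $t-1,t,t+1$. Then it avoids one of the intervals
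$[t-1,t+m-1]$ and $[t-m+1,t+1]$, since otherwise it would contain $[t+m,t+2m]$
and be too long. Losers and winners are incomparable, so $A_t$ contains an atom
whose life starts at $t$ and an atom whose life ends at $t$. One of these lives
neither meets nor touches $I$, and its atom defeats $(r,I)$. The claim follows.

Hence $A_t$ is an answer set, and $A_{t+1}$ blocks it. The sets $A_t$ are
distinct, as the two lives just mentioned have only $t$ in common. Finally, take
a fresh atom $g$ and add the rule $g\la B,\snot g$ for each other answer set $B$,
extending the order to a total one if required. Since answer sets are
incomparable, this removes exactly the other answer sets and changes no $G(A_t)$.
\qed
\end{proof}

\begin{example}
Let $r_4\prec r_3\prec r_2\prec r_1$, where
\[
r_1: a\la\snot d,\qquad r_2: c\la\snot b,\qquad r_3: b\la a,\qquad r_4: d\la c.
\]
The answer sets are $\{a,b\}$ and $\{c,d\}$, and there is no attack. Adding
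$\snot a$ to $r_4$ gives a one-sided precedent won by $\{a,b\}$. Adding instead
$\snot c$ to $r_3$ gives a one-sided precedent won by $\{c,d\}$. Both verdicts
are plausible. But the two precedents form a loop of length two, so together they
block all six answer sets of some totally ordered program. $\Box$
\end{example}

\section{Preferred answer sets}

We next construct a semantics from a set of precedents. It also takes account of
the exchanges of single rules considered in \cite{be}.

\begin{definition}
A pair $(A,B)$ of answer sets is a {\em swap} iff $G(A)=R\cup\{r\}$ and
$G(B)=R\cup\{r'\}$, where $r,r'\notin R$ and $r\prec r'$. It is a {\em step} iff it
is a swap or $B$ blocks $A$. A set $\E$ is {\em acyclic} iff no prioritized program
has a cycle of steps. The semantics $\Sigma_\E$ prefers $A$ iff no step starts
at $A$. The narrow versions use swaps and narrow blocking. $\Box$
\end{definition}

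In a swap, incomparability gives $\head(r)\notin B$ and $\head(r')\notin A$. So
neither head is the head or a prerequisite of a rule of $R$. By groundedness,
the prerequisites of $r$ and $r'$ lie in $\head(R)$. Since $r\notin G(B)$, it is
defeated by the only member $\head(r')$ of $B\setminus A$. Thus $G(B)$ attacks
$G(A)$.

\begin{proposition}\label{positive}
The set of all precedents which are one-sided, immediate and total is acyclic. In
particular, there is no cycle of swaps.
\end{proposition}

\begin{proof}
An entering rule $r'$ of such a precedent has its prerequisites in $L$. It is
therefore defeated by a literal of $L\setminus W$, the head of a leaving rule $r$.
One-sidedness excludes $r'\prec r$, so $r\prec r'$. Hence in every step, swaps
included, each entering rule is more preferred than some leaving rule.

Enumerate the rules of a program as $r_1,r_2,\dots$ so that $r_i\prec r_j$ implies
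$i<j$, and give $r_i$ the weight $2^{-i}$. The first exchanged rule of a step is a
leaving one. So each step decreases the total weight of the generating rules.
\qed
\end{proof}

Blocking by a one-sided precedent of width one is a swap. Hence these precedents
are jointly safe, too.

\section{Principles}

Principles I and II are from \cite{be}; Principles III and IV are as in
\cite{ss}. We read them for the sets $G(A)$ of all generating rules. Another
reading is treated in Remark \ref{reading}.

{\bf Principle I} If $(A,B)$ is a swap, then $A$ is not preferred. $\Box$

The version in \cite{ss} is weaker. It also assumes that every set of generating
rules of $A$ is attacked by a warranted one.

{\bf Principle II} A preferred answer set $A$ stays preferred when a rule with a
prerequisite outside $A$ is added and the order of the old rules is kept. $\Box$

{\bf Principle III} Every coherent prioritized program has a preferred answer
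set. $\Box$

{\bf Principle IV} If $G(A)$ is warranted, then $A$ is preferred. $\Box$

\begin{proposition}\label{principles}
Let $\E$ be an acyclic set of one-sided precedents. Then $\Sigma_\E$ follows $\E$
and satisfies Principles I, III and IV. If the precedents are immediate, it also
satisfies Principle II. The same holds for the narrow notions.
\end{proposition}

\begin{proof}
$\Sigma_\E$ follows $\E$ and satisfies Principle I by definition. A finite
nonempty acyclic graph has a sink, which gives Principle III. In each step
$(A,B)$ the set $G(B)$ attacks $G(A)$; for blocking this follows from M2 and M5.
This gives Principle IV.

Let $A$ be preferred, and add a rule $r$ with $\pre(r)\not\subseteq A$. Then $A$
remains an answer set with the same generating rules. Suppose that $(A,B)$ is a
step of the new program. If the precedents are immediate, all prerequisites of
rules of $G(B)$ lie in $A$. Hence $r\notin G(B)$. So $B$ is an answer set of the
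old program with the same generating rules, and $(A,B)$ was already a step. This
is a contradiction.
\qed
\end{proof}

This does not conflict with Proposition 6.1 of \cite{be}, which presupposes the
notion of preferred answer set defined there.

\section{Discussion}

We return to the search for a sufficient and necessary condition. Neither
totality nor immediacy can be omitted from Proposition \ref{positive}, and no
effective test can take the place of either.

A {\em tile set} is a finite set $T$ with relations $H,V\subseteq T\times T$. It
{\em tiles a torus} iff for some $N\geq1$ there is $\tau:\ZZ_N^2\to T$ with
$(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$.
Gurevich and Koryakov \cite{gk} proved that this property is undecidable, already
for Wang tiles.

\begin{theorem}\label{undec}
From a tile set $T$ one can compute a finite set $\E_1$ of one-sided immediate
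precedents of width three, and a finite set $\E_2$ of one-sided total precedents
of width four, with the following properties.
\begin{enumerate}
\item If $T$ tiles a torus, neither set is safe, and $\E_2$ has a totally ordered
counterexample.
\item Otherwise both sets are acyclic. Thus $\E_1$ is followed by a semantics
satisfying Principles I--IV, and $\E_2$ by one satisfying Principles I, III and IV.
\end{enumerate}
Consequently, safety is undecidable for finite sets of either kind.
\end{theorem}

\begin{proof}
Let $T=\{3,\dots,n\}$ and write $F_a$ for the list of atoms $f_1,\dots,f_a$. For
all $a,b,c,d\in T$ with $(a,c)\in H$ and $(b,c)\in V$, the set $\E_1$ contains a
precedent $E_{abcd}$. Its common rules are the facts $f_1,\dots,f_n$ and the
{\em labels} $u\la F_a$ and $z\la F_d$. Its other rules are
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 & \mbox{leaving} & \mbox{entering}\\
\mbox{labels} & y\la F_b,\snot w & w\la F_c,\snot y\\
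\mbox{links} & z\la y & w\la u,\snot y\\
\mbox{pointers} & u\la y,f_1 & w\la z,f_1,\snot y.
\end{array}
\]
Links have one prerequisite, pointers two, and labels at least three. Each label is
less preferred than each link, and there are no other preferences. We put
$L=\{f_1,\dots,f_n,u,z,y\}$ and $W=\{f_1,\dots,f_n,u,z,w\}$.

The precedent is immediate. The link of $w$ and the label of $y$ witness an attack
on $G(L)$. The only literal of $L$ which defeats a rule is $y$, and its only rule
is minimal in the order. So the precedent is one-sided.

To obtain $\E_2$, replace $\snot w$ by $\snot q'$ and $\snot y$ by $\snot q$. Then
add the {\em companions}
\[
q\la y,f_1,f_2,\snot w \qquad\mbox{and}\qquad q'\la w,f_1,f_2,
\]
and add $q$ to $L$ and $q'$ to $W$. Take all total orders in which the companions
are the two least preferred rules. The rules for $w$ and the rule for $q$ witness
an attack on $G(L)$. The only defeating literal of $L$ is $q$, and its rule is
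below all the rules it defeats. So these precedents are one-sided as well.

{\bf Case 1.} Let $\tau$ tile $\ZZ_N^2$. Repeating it, we may assume $N\geq5$. Let
$X$ consist of the facts $f_1,\dots,f_n$ and, for each $(i,j)\in\ZZ_N^2$, of the
label, link and pointer
\[
x_{i,j}\la F_{\tau(i,j)},\qquad x_{i,j}\la x_{i-1,j},\qquad
x_{i,j}\la x_{i+1,j-1},f_1 .
\]
Labels are less preferred than links.

We maintain in each row $j$ a {\em window} of two, three or four cyclically
consecutive atoms $x_{i,j}$. The current set of rules contains the facts, the
labels of all atoms in windows, the links of all but the first atom of each window,
and the pointer of the last atom of each window. The facts and labels make this set
grounded. The invariant is that if the window of row $j$ ends in column $i-1$, then
the window of row $j-1$ starts in column $i$. Initially, row $j$ has the columns
$-3j-2,-3j-1,-3j$.

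With this $i$, a {\em move} in row $j$ appends $w=x_{i,j}$ to its window and removes
$y=x_{i,j-1}$ from the window of row $j-1$. The invariant is kept. Make one move in
each of the rows $0,\dots,N-1$, in this order. All lengths stay between two and four,
and at the end every window has advanced by one column. After $N$ such rounds we are
back at the start.

For each move put $u=x_{i-1,j}$ and $z=x_{i+1,j-1}$. The label of $y$, the link of
$z$ and the pointer of $u$ leave, and the three rules of $w$ enter. No other current
rule has head $y$ or $w$. So the move is a match of $E_{abcd}$, where $a,b,c,d$ are
the tiles at $u,y,w,z$. We have found a loop of $\E_1$.

For $\E_2$, let each atom $x_{i,j}$ in a window be accompanied by the rule
$q_{i,j}\la x_{i,j},f_1,f_2$, and order $X$ totally with these rules at the bottom.
Theorem \ref{loops} gives the counterexamples.

{\bf Case 2.} We show that a cycle of steps, for $\E_1$ or for $\E_2$, yields a
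tiling. Extend the cycle to a sequence $(A_t)_{t\in\ZZ}$ of period $m$; step $t$
leads from $A_t$ to $A_{t+1}$. Let $K$ be the set of those $t$ for which step $t$ is
not a swap. It is nonempty by Proposition \ref{positive}. For $s\in K$ fix, with
period $m$, a precedent and a match $h_s$. Write $u_s,y_s,z_s,w_s$ for the images of
$u,y,z,w$, and $a_s,b_s,c_s$ for the first three indices of the precedent.

Inspection of swaps and of the precedents, using M4, shows the following.
\begin{enumerate}
\item[(i)] If a rule enters at step $t$, its head is not in $A_t$.
\item[(ii)] If a rule leaves while its head stays, it has one or two prerequisites.
\item[(iii)] Suppose that a rule with one or two prerequisites leaves at step $t$,
and that its head has another rule in $G(A_t)$. Then $t\in K$, and the rule is the
image of $z\la y$ or of $u\la y,f_1$, respectively.
\end{enumerate}

Let $s\in K$. By (i) and (ii), until $w_s$ next leaves, it keeps its label and has no
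generating rules besides the three which entered at step $s$. By periodicity, its
link and its pointer leave again. Let $\lambda(s)$ and $\rho(s)$ be the first steps
after $s$ at which they respectively do so. By (iii), both steps belong to $K$, and
\[
z_{\lambda(s)}=w_s,\qquad y_{\lambda(s)}=u_s,\qquad
u_{\rho(s)}=w_s,\qquad y_{\rho(s)}=z_s .
\]
Only the last equation needs an argument. The alternative is
$y_{\rho(s)}=h_s(f_1)$. But $h_s(f_1)$ is a prerequisite of the pointer, so it stays
up to time $\rho(s)$, and by (ii) it keeps its rule without prerequisites. By M4, the
only generating rule of $y_{\rho(s)}$ at that time is a label.

We now compute in two ways the first step $\nu(s)>s$ at which $w_s$ leaves. Up to
time $\rho(s)$ it is present as the head of its pointer. From then up to time
$\lambda(\rho(s))$ it is the prerequisite of the link which entered at $\rho(s)$. It
then leaves, because $y_{\lambda(\rho(s))}=u_{\rho(s)}=w_s$. Likewise, up to time
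$\lambda(s)$ it is the head of its link. From then up to time $\rho(\lambda(s))$ it
is a prerequisite of the pointer which entered at $\lambda(s)$. It then leaves,
because $y_{\rho(\lambda(s))}=z_{\lambda(s)}=w_s$. Therefore
\[
\nu=\lambda\rho=\rho\lambda ,
\]
and so $\rho$ and $\nu$ commute.

Until step $\nu(s)$, the label of $w_s$ is its only generating rule with at least
three prerequisites. Hence $a_{\rho(s)}=c_s=b_{\nu(s)}$, which gives
$(c_s,c_{\rho(s)})\in H$ and $(c_s,c_{\nu(s)})\in V$.

The maps $\rho,\nu$ commute with the shift by $m$, so they act on the finite set $K$
modulo $m$. Choose $N\geq1$ such that $\rho^{2N}=\rho^N$ and $\nu^{2N}=\nu^N$ on that
set, and fix $s\in K$. Then
\[
\tau(i,j)=c_{\rho^{N+i}\nu^{N+j}(s)},\qquad 0\leq i,j<N,
\]
tiles a torus. The assertions about principles follow from Proposition
\ref{principles}.
\qed
\end{proof}

Counterexamples can be searched for, so the unsafe finite sets are recursively
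enumerable. By the theorem, the safe ones are not. Hence every sound, effectively
checkable system for certifying safety misses some safe set of one-sided immediate
precedents of width three. Also, no computable function bounds the length of a
shortest counterexample.

\begin{remark}\label{reading}
In \cite{ss}, smaller sets of rules which suffice to derive $A$ are also treated as
sets of generating rules. Let us admit all grounded subsets of $G(A)$ with head set
$A$, or only the minimal ones.

Suppose that $B$ blocks $A$ by $\E_1$. No rule of $G(B)$ has the image of $w$ as a
prerequisite. So $G(A)\cap G(B)$ has a minimal grounded subset $R$ with head set
$A\cap B$. Now $R$ with the label of $y$ generates $A$, and $R$ with the more
preferred link of $w$ generates $B$. In this reading, every verdict of $\E_1$ is thus
an instance of the unweakened Principle I. Moreover, every set generating $A$ contains
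the label of $y$ and is attacked.

If $\E_1$ is safe, prefer the answer sets with a warranted set of generating rules
when there are any, and the unblocked ones otherwise. This semantics follows $\E_1$
and satisfies Principles III and IV. It satisfies the weakened Principle I, which
excludes no answer set with a warranted set, and none at all if no warranted set
exists. Hence compatibility with the three principles of \cite{ss} is undecidable in
this reading too. $\Box$
\end{remark}

The proof of Theorem \ref{undec} keeps an unbounded configuration in the common rules
$R$. Narrow matches remove this possibility, but the partial order alone still makes
safety hard.

Consider an automaton with states $1,\dots,n$ and a relation $\delta_\alpha$ on states
for each letter $\alpha$. A word is {\em mortal} iff it labels no path. The existence
of a mortal word is PSPACE-complete for two letters \cite[Lemma 6]{krs}. For every
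$n$, some automaton with $n$ states and $n$ letters has a shortest mortal word of
length $2^n-1$ \cite[Theorem 4]{ry}.

\begin{theorem}\label{narrowlow}
Narrow safety is PSPACE-hard for sets of two one-sided immediate precedents. The
narrowly safe sets produced by the reduction are narrowly followed by a semantics
satisfying Principles I--IV.

For each $n\geq2$ there is a set of at most $n$ one-sided immediate precedents of size
$2n$ which has narrow counterexamples, but none with fewer than $(2^n-1)/n$ answer sets.
\end{theorem}

\begin{proof}
We may assume that $n\geq2$ and that no $\delta_\alpha$ is empty. The precedent
$E_\alpha$ consists of the facts $f_1,\dots,f_n$ and the rules
\[
r_i: y\la F_i,\snot w,\qquad r'_i: w\la F_i,\snot y\qquad(1\leq i\leq n).
\]
Its only preferences are $r_i\prec r'_j$ for $(i,j)\in\delta_\alpha$. The answer set
containing $w$ wins. This precedent is one-sided and immediate.

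Let $v$ be a mortal word of length $\ell$, and write $vvv=\alpha_0\dots\alpha_{3\ell-1}$.
For $t\in\ZZ_{3\ell}$ let $S_t$ consist of the facts and the rules
$r_{t,i}: y_t\la F_i$. Draw an arc from $r_{t,i}$ to $r_{t+1,j}$ iff
$(i,j)\in\delta_{\alpha_t}$. A path with $2\ell-1$ arcs would read $v$, so all paths
are shorter. Hence there is no cycle, and a path between neighbouring layers is a
single arc. Ordered by the transitive closure of the arcs, the sets $S_t$ form a narrow
loop. Theorem \ref{loops} gives a narrow counterexample.

Conversely, consider a cycle $(A_t)_{t\in\ZZ_m}$ of swaps and narrow blockings. It
contains a blocking by Proposition \ref{positive}. After a narrow blocking, each
literal of the answer set is a prerequisite of a generating rule or has $n\geq2$
generating rules, so the next step is not a swap. Hence all steps are narrow blockings,
by precedents whose letters form a word $v=\alpha_0\dots\alpha_{m-1}$.

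For $1\leq i\leq n$, the set $G(A_t)$ has exactly one rule $r_{t,i}$ with $i$
prerequisites, and $r_{t,i}\prec r_{t+1,j}$ whenever $(i,j)\in\delta_{\alpha_t}$. A path
labelled $v^n$ would be in the same state $i$ after two different multiples of $m$
letters, giving $r_{0,i}\prec r_{0,i}$. So $v^n$ is mortal.

If there is no mortal word, the set is therefore narrowly acyclic, and Proposition
\ref{principles} applies. For the automata of \cite{ry}, every cycle of narrow
blockings has length at least $(2^n-1)/n$.
\qed
\end{proof}

Both bounds are optimal, the second up to the base of the exponential.

\begin{theorem}\label{narrowup}
Narrow safety of finite sets of precedents is in PSPACE. If the precedents of a finite
set $\E$ have size at most $k$ and $\E$ is not narrowly safe, it has a narrow
counterexample with at most $18\,|\E|\,100^k$ answer sets.
\end{theorem}

\begin{proof}
The {\em sides} of a precedent are $G(L)\cup L$ and $G(W)\cup W$, regarded as
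structures with heads, prerequisites and order. Each has at most $2k$ objects. A
{\em colouring} of a precedent consists of sets $C,U,D$ of objects of its sides such that
\begin{itemize}
\item the members of $C$ belong to both sides and to neither $U$ nor $D$,
\item for $r\prec r'$ outside $C$, $r\in U$ implies $r'\in U$, and $r'\in D$ implies
$r\in D$.
\end{itemize}
Let $\Gamma$ be the digraph on the isomorphism types of coloured sides which has, for
each coloured precedent of $\E$, an arc from its losing to its winning side. It has at
most $2|\E|\,5^{2k}$ vertices. We claim that a narrow loop exists iff, for some side $S$
and some $C\subsetneq S$, there is a path in $\Gamma$
\[
\mbox{from }(S,C,S\setminus C,S\setminus C)\mbox{ to }(S,C,\emptyset,\emptyset).
\]
In a sequence of narrow matches, {\em piece} $t$ consists of the objects present at time
$t$ or $t+1$. A {\em chain} is a sequence of one or more objects in which each member is
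below the next one in some piece.

Given a narrow loop of length $m$, unroll it over $\ZZ$ and treat different lives of an
object as different objects. Let $C$ be the set of objects present at all times. Let $U$
contain the last members of the chains which avoid $C$ and start with an object present
at time $0$. Define $D$ dually. Chains have bounded length, because they project to
chains of the finite order $X$, and objects outside $C$ live for fewer than $m$ times. So
no member of $U\cup D$ is present at a sufficiently large multiple of $m$. The pieces up
to that time give the required path.

Conversely, take a shortest such path, of length $\ell\leq2|\E|\,25^k$. Erase the default
literals of its precedents and glue them along colour-preserving isomorphisms into a
{\em block}. The two end sides of the block are isomorphic by a map preserving $C$. Use it
to glue copies of the block into a two-way infinite line. Every object is present on an
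interval of times, and the members of $C$ are always present. The shift $\varphi$ by
$\ell$ is an automorphism of the line. It permutes $C$, and the order of this permutation
is at most $2^{|C|}\leq4^k$. Let $p$ be three times that order.

The line has two properties.
\begin{enumerate}
\item[(a)] If a chain with at least two members leads from $o$ to $o'$, and both lie in
one piece, then $o\prec o'$ in that piece.
\item[(b)] If a chain avoids $C$ and its ends are present at times $t$ and $t'$, then
$|t-t'|<2\ell$.
\end{enumerate}
For (a), recall that if two strict partial orders agree on the intersection of their
domains, the transitive closure of their union induces each of them. Apply this piece by
piece. For (b), consider the block between the times $b\ell$ and $(b+1)\ell$. Add to its
set $U$ all objects outside $C$ present at a time at most $b\ell$. This adds no object of
the block. The resulting set is upward closed outside $C$ in every piece, and has no
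member present at a time at least $(b+1)\ell$. So no chain avoiding $C$ crosses the block
forwards. The set $D$ excludes backward crossings, and (b) follows.

Now factor the line by $\varphi^p$, which fixes $C$ pointwise. Since
$p\ell-1\geq2\ell$, property (b) for one-element chains shows that each piece is mapped
injectively. Take a chain of the quotient whose ends $o,o'$ lie in piece $t$. If it
avoids $C$, lift it starting from the copy of $o$ in piece $t$ of the line. It ends at the
copy of $o'$ in some piece $t+jp\ell$, and $j=0$ by (b). If it meets $C$, cut it at a
member of $C$, and lift the first part forwards from $o$ and the second backwards from
$o'$. The parts meet, because a member of $C$ has only one lift.

In both cases (a) applies. Hence the transitive closure of the orders of the pieces is
irreflexive in the quotient and induces the given order on each piece. The quotient is
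thus a narrow loop of length $p\ell\leq6\,|\E|\,100^k$. This proves the claim, and Theorem
\ref{loops} gives the bound on answer sets.

A path in $\Gamma$ can be guessed arc by arc, together with the isomorphisms, storing only
its first and its current coloured side. Membership in PSPACE follows by Savitch's theorem.
\qed
\end{proof}

\section{Conclusions}

We have studied how far blocking can be extended before Principle III is lost. For demands
given by precedents, the answer depends on heads, prerequisites and preferences, and not on
the attacks which motivate the demands. One-sided exchanges of a single rule are always
safe. For exchanges of three rules there is no effective sufficient and necessary
condition. For narrow precedents there is one, but testing small programs is not enough:
the circle of three answer sets from \cite{ss} may have to be replaced by an exponentially
long one.

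An unsafe set of precedents is violated by every semantics satisfying Principle III,
however it is defined. In particular, our proofs do not use the derivation rules of
\cite{ss}. The results do not cover demands which are conditional on the rest of the
program, such as the requirement that the winner be warranted.

We leave open whether safety is decidable for precedents of width two, and whether it is
decidable for a single precedent.

\end{document}
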